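# The Exact Trade-off between Noise and Subspace Affinity for Noisy $\ell^0$-Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy $\ell^0$-Sparse Subspace Clustering (noisy $\ell^0$-SSC) represents each data point by the others through least squares with an $\ell^0$ penalty. Yang and Li (2022) study it for $d$-dimensional subspaces carrying $N\approx\exp(d^\tau)$ random points each. Comparing sufficient conditions, they conclude that it tolerates closer subspaces than its $\ell^1$ counterpart. In this paper, we determine the limit of the method in that regime for every $\tau\in(1/2,1)$. Let $a$ be the largest squared subspace affinity divided by $d$, and let the noise on each point have norm at most $\delta=N^{-\kappa+o(1)}$. If
$$a>\frac{(1+\kappa)^2}{2+\kappa+\kappa^2},$$
then with high probability no regularization weight guarantees the subspace detection property. Below this curve an explicit weight does, provided that $\delta=o((\log N/d)^{3/2})$. This order of noise is also optimal, except possibly in one narrow window of weights. For noise that is polynomially small in $d$, the limiting affinity is $\sqrt{d/2}$, which $\ell^1$ regularization attains as well. We also obtain the exact exponent of the number of wrongly connected points.

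## 1 Introduction

Subspace clustering groups data according to the low-dimensional subspaces near which they lie. Sparse Subspace Clustering (SSC) (Elhamifar and Vidal, 2013) writes each point as a sparse combination of the others and clusters the resulting graph. The usual criterion of correctness is the subspace detection property (SDP), which requires each representation to be nonzero and to use only points of the same subspace.

Guarantees for random data are expressed through the affinity between subspaces, which is at most $\sqrt d$. Soltanolkotabi and Candès (2012) prove SDP for SSC when the affinity is below this maximum by a factor depending on the logarithm of the sample size. Wang and Xu (2016) and Soltanolkotabi et al. (2014) extend the analysis to noisy data, and Heckel and Bölcskei (2015) obtain a similar condition for thresholded correlations. With the $\ell^0$-norm in place of the $\ell^1$-norm, exact representation of clean random data needs no affinity condition (Yang et al., 2016).

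Yang and Li (2022) ask how much of this advantage survives noise. They consider the $\ell^0$-penalized problem with arbitrary bounded noise and about $\exp(d^\tau)$ points, where $\tau\in(0.5,0.9)$. Their condition allows an affinity of constant order. Since it is only a sufficient condition, it leaves open how far the method can go and whether it really outperforms $\ell^1$ regularization.

In this paper, we prove a lower bound for noisy $\ell^0$-SSC in the same model, together with a guarantee that matches it.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\operatorname{dist}$ for Euclidean distance. For $H\subseteq S$, the orthogonal complement of $H$ in $S$ is $S\ominus H$. If $U_k,U_l$ are orthonormal bases of $S_k,S_l$, then $\operatorname{aff}(S_k,S_l)=\|U_k^\top U_l\|_F$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $d$ and may change between occurrences.

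### 1.2 Contributions

First, we find the exact affinity threshold of noisy $\ell^0$-SSC as a function of the noise (Theorem 3.4). The lower bound holds for all regularization weights simultaneously. Table 1 compares the result with earlier conditions. Above the threshold, we also determine how many points are wrongly connected (Theorem 3.2).

**Table 1.** Conditions on $a=\max_{k\ne l}\operatorname{aff}^2(S_k,S_l)/d$ when $N\approx\exp(d^\tau)$.

| Method | Condition | Status |
|---|---|---|
| SSC and noisy SSC (Soltanolkotabi and Candès; Wang and Xu) | $a\le c/\log N$ | sufficient |
| Thresholding (Heckel and Bölcskei) | $a\le c/\log^2N$ | sufficient |
| Noisy $\ell^0$-SSC (Yang and Li) | requires $a<1/d$ and $\delta<1/d$ | see Remark 3.5 |
| Noisy $\ell^0$-SSC (this paper) | $a<(1+\kappa)^2/(2+\kappa+\kappa^2)$ | sharp threshold |

Second, we show that the tolerable noise has order $(\log N/d)^{3/2}$ for weights outside a window around $2\log N/d$ (Theorem 4.1). The lower bound is an explicit perturbation that slightly rotates a nearly optimal support.

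Our proofs build on work on sparse approximation. Counting supports with the Beta distribution appears in Mulayoff and Michaeli (2019), and successive approximation over large dictionaries appears in Jeong and Kim (2009). We take the idea of combining a truncated second moment with a correlation inequality from Venkataramanan and Tatikonda (2017). Here the optimal error must be located to within a vanishing fraction of the price of a single atom, even when the support has order $d$ atoms. Supports that mix several subspaces must be controlled at the same precision.

## 2 Problem Setup

Fix $K\ge2$ and $\tau\in(1/2,1)$, and put
$$N=\lceil\exp(d^\tau)\rceil,\qquad L=\log N,\qquad h=L/d.$$
Let $S_1,\dots,S_K$ be $d$-dimensional subspaces of a Euclidean space of any dimension. They may intersect. We assume that
$$a_d:=\max_{k\ne l}\operatorname{aff}^2(S_k,S_l)/d\ \longrightarrow\ a\in(0,1).$$
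Our positive results need only $\limsup a_d\le a$.

In the **semi-random model**, the clean matrix $Y$ consists of $N$ independent uniform points from the unit sphere of each subspace. As in Yang and Li (2022), the observed matrix $X$ has unit columns and satisfies $\|x_j-y_j\|\le\delta\le1$ for all $j$. The noise is otherwise arbitrary.

For each $i$, noisy $\ell^0$-SSC solves
$$\min_{\beta:\ \beta_i=0}\ \|x_i-X\beta\|^2+\lambda\|\beta\|_0.$$
The optimal supports are the minimizers, over sets $T$ not containing $i$, of the cost
$$F(T)=D(T)+\lambda|T|,\qquad D(T)=\operatorname{dist}^2\big(x_i,\operatorname{span}\{x_j:j\in T\}\big).$$
A support is *pure* if all its points come from the subspace of $y_i$, and *mixed* otherwise. The empty support is pure.

**Definition 2.1** (Robust subspace detection property). Point $i$ is *correct* if all its optimal supports are nonempty and pure. SDP holds if every point is correct. The *$\delta$-robust SDP* holds for $(Y,\lambda)$ if SDP holds for every $X$ allowed above.

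A guarantee for bounded deterministic noise is a guarantee of this robust property. In each of our failure results, some point has no optimal support that is nonempty and pure, so tie-breaking plays no role.

## 3 Analysis of the Affinity Threshold for Noisy $\ell^0$-SSC

### 3.1 Noisy $\ell^0$-SSC: Deterministic Analysis

We first show that noise prevents the weight from being small.

**Theorem 3.1** (Noise forces a lower bound on $\lambda$). Let $Y$ have unit columns, let $y_i\in S_k$, and suppose that a column $z$ from another subspace has $\operatorname{dist}(z,S_k)=s$. If $\lambda<s^2\delta^2/2$, then $y_i$ alone can be moved by at most $\delta$ so that all its optimal supports are mixed.

### 3.2 Noisy $\ell^0$-SSC: Randomized Analysis

Under the semi-random model, the affinity prevents the weight from being large. For $\kappa\ge0$ define
$$\gamma(a,\kappa)=\kappa+(1+\kappa)^2\,\frac{1-a}{a},\qquad a_*(\kappa)=\frac{(1+\kappa)^2}{2+\kappa+\kappa^2}.$$
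The quantities $\gamma-1$ and $a_*(\kappa)-a$ have the same sign. The function $a_*$ increases from $1/2$ to $1$ on $[0,1]$ and is at least $1$ afterwards.

**Theorem 3.2** (Exact exponent of SDP violation). Let $\lambda=N^{-2\kappa+o(1)}$ with $\kappa\ge0$ and $\limsup\lambda/h<2$. Write $\gamma=\gamma(a,\kappa)$.

1. If $\gamma>1$, then w.h.p. the $\delta$-robust SDP holds with $\delta=\sqrt\lambda/d^3$.
2. If $\gamma<1$, then w.h.p. the number of incorrect points in the clean data is $N^{1-\gamma+o(1)}$.

**Remark 3.3** (Origin of the exponent). The best pure support has about $\alpha d$ points, where $\alpha=\kappa/(1+\kappa)$. Its squared residual is about $\lambda/(2(1+\kappa)^2h)$. A point of the nearest other subspace has squared distance about $1-a\alpha$ from the span of this support. Its inner product with the direction of the residual has variance about $a/d$. Adding that point is therefore worth the price $\lambda$ with probability $N^{-1-\gamma+o(1)}$, and there are about $N^2$ pairs of points.

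Combining the two restrictions on $\lambda$ gives our main result.

**Theorem 3.4** (Sharp trade-off between noise and affinity). Let $\delta=N^{-\kappa+o(1)}$ with $\kappa\ge0$.

1. If $a>a_*(\kappa)$, then w.h.p. the $\delta$-robust SDP fails for all $\lambda>0$ simultaneously.
2. If $a<a_*(\kappa)$ and $\delta=o(h^{3/2})$, then w.h.p. the $\delta$-robust SDP holds. One may take $\lambda=h$ if $\kappa=0$, and $\lambda=d^6\delta^2$ if $\kappa>0$.

The condition $\delta=o(h^{3/2})$ is automatic when $\kappa>0$. Every noise level $d^{-C}$ has $\kappa=0$, so it limits the affinity to $(1+o(1))\sqrt{d/2}$ however large $C$ is. To handle every $a<1$, the noise must be as small as $N^{-1+o(1)}$.

**Remark 3.5** (Comparison with the earlier guarantee). Theorem 3.6 in the arXiv version of Yang and Li (2022) requires affinity below $1$ and $\delta<1/d$. Theorem 3.4 allows affinity up to $\sqrt{d/2}$ and noise $o(h^{3/2})$, where $h^{3/2}\gg d^{-3/4}$.

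The weight also has to be chosen differently. Their condition $\lambda>\lambda_1'$ forces $\lambda>1-1/d^2$, whereas their condition $1<r_0\le\lfloor1/\lambda\rfloor$ forces $\lambda\le1/2$. As printed, these hypotheses cannot hold together. Section A.6 shows that a typical point already receives the zero code when $\lambda\ge(2+c)h$. Our proofs do not use their theorem.

## 4 Noise Tolerance and Comparison with $\ell^1$-SSC

We next examine the condition $\delta=o(h^{3/2})$.

**Theorem 4.1** (Order of the tolerable noise).

1. If $a<1/2$, $\lambda=h$ and $\delta=o(h^{3/2})$, then w.h.p. the $\delta$-robust SDP holds.
2. For every $a\in(0,1)$ and $c_0\in(0,1)$ there is a constant $C$ with the following property. For any sequence of weights with $|\lambda/h-2|\ge c_0$, w.h.p. the $Ch^{3/2}$-robust SDP fails.

For comparison, we record what the dual certificate method of Soltanolkotabi and Candès (2012) and Wang and Xu (2016) gives in this regime when its constants are tracked.

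**Proposition 4.2** ($\ell^1$ regularization reaches the same limits). Let $a<1/2$ and $\delta=o(h^{3/2})$. Then w.h.p. the $\delta$-robust SDP holds when $\lambda\|\beta\|_0$ is replaced by $2\sqrt h\,\|\beta\|_1$.

**Remark 4.3.** For $N^{-o(1)}\le\delta=o(h^{3/2})$, the convex program thus succeeds at every $a<1/2$, while the global optimum of noisy $\ell^0$-SSC fails at every $a>1/2$. In this range the $\ell^0$ penalty has no advantage in its affinity threshold.

## 5 Conclusion

We have determined the affinity threshold of noisy $\ell^0$-SSC with $\exp(d^\tau)$ points per subspace. In terms of normalized squared affinity, it equals $1/2$ for noise that is polynomially small in $d$, and it rises to $1$ along an explicit curve as the noise decreases to $1/N$. Our results concern SDP for global optimizers. Only a vanishing fraction of points is incorrect in Theorem 3.2, so spectral clustering may still succeed above the threshold. We have not settled the boundary $a=a_*(\kappa)$, the range $\tau\le1/2$, or the order of the tolerable noise when $\lambda=(2+o(1))h$.

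# Appendix

## A Proofs

The point to be represented is $x\in S_1$, and the data are clean unless stated otherwise. Let $P$ be the orthogonal projection onto $S_1$, and let $Q=I-P$. The span of the clean points in $T$ is $H_T$. For pure $T$, the projection onto $S_1\ominus H_T$ is $P'_T$. The least cost of a pure support is $V$.

If $e$ is the residual for $T$, then adding a unit vector $z\notin H_T$ lowers $D(T)$ by
$$\langle e,z\rangle^2/\operatorname{dist}^2(z,H_T)\ \ge\ \langle e,z\rangle^2.\tag{1}$$

Since $\tau>1/2$, we have $(\log d)^C/h=o(L)$ for every $C$. Let $\theta$ be any sequence with $1/\log d\le\theta=o(1)$. We take $\theta=1/\log d$ unless stated otherwise.

A quantity is *negligible* if it is at most $\exp(-cd/\sqrt{\log d})$. It remains negligible after multiplication by $\exp(O(d/\log d))$, and in particular by any fixed power of $N$. Several estimates below have exceptional probability $e^{-c(\eta)d}$ for each fixed $\eta>0$. We let $\eta=\eta_d$ tend to zero so slowly that these probabilities are negligible.

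### A.1 Proof of Theorem 3.1

Take $k=1$, $\nu=Qz/s$ and $t=\delta/\sqrt2$. Both points $x^\pm=\sqrt{1-t^2}\,y_i\pm t\nu$ are within $\delta$ of $y_i$. They have a common best pure support, with residuals $e\pm t\nu$ for some $e\in S_1$. For one of the two signs, $|\langle e\pm t\nu,z\rangle|\ge ts$. By (1), adding $z$ then gains at least $t^2s^2>\lambda$. ∎

### A.2 Standard Facts and the First Moment

Let $\xi$ be uniform on the unit sphere of $\mathbb R^m$.

**(F1)** If $\dim H=r$ with $1\le r<m$, then $\operatorname{dist}^2(\xi,H)$ has the law $\mathrm{Beta}(\frac{m-r}2,\frac r2)$. It is independent of the directions of the components of $\xi$ in $H$ and $H^\perp$, which are uniform. The same law arises for fixed $\xi$ and uniformly random $H$. Put
$$G(m,r)=\frac{\Gamma(m/2+1)}{\Gamma(r/2+1)\,\Gamma((m-r)/2+1)}\in\big[1,\ m^{\min(r,m-r)}\big].$$
Integration of the density gives, for $0\le u\le1$,
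$$\frac{(1-u)^{(r-1)/2}}m\,G(m,r)\,u^{\frac{m-r}2}\le\Pr[\operatorname{dist}^2(\xi,H)\le u]\le G(m,r)\,u^{\frac{m-r}2}.$$
The upper bound also holds for $r=0$ and for $u>1$. In particular, for $m=\Theta(d)$ and $s=\Theta(h)$,
$$\Pr[\xi_1^2\ge s]=\exp(-(1+o(1))ms/2).\tag{2}$$

**(F2)** We have $\Pr[|\xi_i|\le s_i\text{ for all }i\le k]\le m^{m/2}\prod_{i\le k}s_i$. Indeed, the cone over this event lies in a box of volume $2^m\prod s_i$, and the unit ball contains a cube of side $2/\sqrt m$.

**(F3)** If $\|M\|\le1$ and $\eta\le1$, then $\|M\xi\|^2$ is within $\eta$ of its mean except with probability $2e^{-c\eta^2m}$. The same holds for the squared norm of a centered Gaussian vector whose covariance has trace at most $1$ and norm at most $1/m$ (Vershynin, 2018).

For $0\le t<d$ and $u\ge0$, define
$$b_t=\log\frac{N^tG(d,t)}{t!},\qquad u_t=\exp\Big(-\frac{2b_t}{d-t}\Big),\qquad\Phi_t(u)=(u/u_t)^{(d-t)/2}.$$
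Consider a family of at most $MN^t/t!$ subspaces of dimension at most $t$, independent of the uniform point $x\in S_1$. Since $\operatorname{dist}(x,H)\ge\operatorname{dist}(x,PH)$, (F1) gives
$$\mathbb E\,\#\{H:\operatorname{dist}^2(x,H)\le u\}\le M\Phi_t(u).\tag{3}$$
We have $b_0=0$ and $b_{t+1}-b_t=L+O(\log d)$. Hence, uniformly in $t$,
$$\log u_t=-\frac{2t(L+O(\log d))}{d-t},\qquad\log\frac{u_t}{u_{t+1}}=\frac{(2+o(1))\,dL}{(d-t)(d-t-1)}.\tag{4}$$

Lemmas A.1, A.3 and A.4 assume that
$$\lambda=N^{-2\kappa+o(1)},\qquad\lambda\le(2+o(1))h.\tag{5}$$
Let $r_*$ minimize $u_t+\lambda t$ over $0\le t<d$, and set
$$u_*=u_{r_*},\qquad v=u_*+\lambda r_*,\qquad w_t=v+2\theta\lambda-\lambda t,\qquad\alpha=\frac\kappa{1+\kappa}.$$
Let $t_{\max}$ be the largest integer with $w_t\ge0$.

**Lemma A.1.**

(a) We have $r_*/d\to\alpha$ and $\lambda=(2+o(1))(1+\kappa)^2hu_*$. Moreover, $v\le\min\{1,2\lambda d\}$ and $t_{\max}=r_*+O(1/h)$.

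(b) For $t\le t_{\max}$, we have $u_t\ge cu_*$ and $w_t\le(1+O(\theta h))u_t$. Consequently $\Phi_t(w_t)\le N^{o(1)}$.

(c) For fixed $\eta>0$, if $t\le t_{\max}$ and $|t-r_*|\ge\eta/h$, then $w_t\le(1-c(\eta))u_t$.

*Proof.* Comparison with $t=0$ and $t=d-1$ gives the bound on $v$. Thus $u_*\le2\lambda d$, while $u_{r_*-1}\ge\lambda$ if $r_*\ge1$. By (4), $r_*/d\to\alpha$. The formula for $\lambda$ follows from (4) and
$$u_*-u_{r_*+1}\le\lambda\le u_{r_*-1}-u_*,$$
with (5) replacing the upper bound when $r_*=0$. Finally, $t_{\max}\le r_*+u_*/\lambda+1$. This proves (a).

Part (b) follows from (a), (4) and $w_t\le u_t+2\theta\lambda$.

For (c), put $s=(t-r_*)\lambda/u_*\le1+o(1)$, so that $w_t=u_*(1-s+o(1))$. For bounded $s$, (4) gives $u_t=u_*e^{-s+o(1)}$, and $(1-s)e^s<1$ when $s\ne0$. For all negative $s$, (4) gives $u_t\ge u_*e^{c|s|}$, which handles large $|s|$. ∎

Call $t$ *central* if $|t-r_*|\le\eta_d/h$. For central $t$, both $u_t$ and $w_t$ equal $(1+o(1))u_*=N^{-2\kappa+o(1)}$. For every other $t\le t_{\max}$, the quantity $\Phi_t(w_t)$ is negligible.

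### A.3 The Best Pure Support

The next lemma shows that the level $u_t$ predicted by counting is attained.

**Lemma A.2.** Fix a unit vector $x\in S_1$ and $t\le(1-c)d$. Take at least $(1-\frac1{2d})N$ independent uniform points of $S_1$. Outside an event of negligible probability, some set $T$ of $t$ of them has $D(T)\le(1+o(\theta h))u_t$.

*Proof.* Put $t_0=(\log d)^2/h$. The case $t=0$ is trivial.

*Case $1\le t\le t_0$.* Split the points into $t$ batches of size at least $N/d$. From each batch in turn, select the point that reduces the current residual most.

After $k$ selections, a fresh point multiplies the squared residual by a $\mathrm{Beta}(\frac{d-k-1}2,\frac12)$ variable. By (F1), this variable is at most $\rho=(d^3/N)^{2/d}$ with probability between $d^2/N$ and $1/2$. Thus every batch achieves the factor $\rho$, except with probability $te^{-d}$. By (4) and $\tau>1/2$,
$$\rho^t=(1+o(\theta h))e^{-2th},\qquad u_t=(1+o(\theta h))e^{-2th}\qquad(t\le t_0),\tag{6}$$
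which proves the claim.

We record one more property for Section A.7. Conditionally on a successful sequence of selections, the unselected points are independent, and each has density at most $2$ with respect to the uniform law. This holds because each is conditioned only on doing worse than the winner of its batch.

*Case $t>t_0$.* Put $u=u_td^{6/(d-t)}$. Then $\Phi_t(u)=d^3$, $u=(1+o(\theta h))u_t$ and $u\le e^{-\log^2d}$. Call a $t$-set $T$ *regular* if $D(T)\le u$ and
$$D(A)\ge d^{-12|A|/t}\quad\text{for every nonempty proper }A\subset T.$$

By rotation invariance, we may compute the probability of regularity with $T$ fixed and $x$ uniform. The direction $p$ of the projection of $x$ onto $H_T$ is uniform and independent of $D(T)$, and $D(A)\ge\operatorname{dist}^2(p,H_A)$. Write $k'=\min(k,t-k)$. By (F1), given $D(T)\le u$, the second requirement fails with probability at most
$$\sum_{k=1}^{t-1}\binom tkG(t,k)\,d^{-6k(t-k)/t}\le\sum_{k=1}^{t-1}d^{-k'}\le\frac12.$$

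Now use a Poisson number of points with mean $N'=(1-1/d)N$. This number exceeds the available supply with negligible probability. By the lower bound in (F1), the expected number of regular sets is $\mu\ge cd^2$.

Given a regular $T$ and a $k$-subset $A$ with $1\le k<t$, apply (F1) in $S_1\ominus H_A$. The expected number of regular sets meeting $T$ exactly in $A$ is at most
$$\frac{N^{t-k}}{(t-k)!}\,G(d-k,t-k)\big(ud^{12k/t}\big)^{(d-t)/2}\le d^3\Big(\frac{t\,d^{6d/t}}N\Big)^k.$$
Here we used $G(d-k,t-k)\le G(d,t)$. Since $t>t_0$, we have $d^{6d/t}\le N^{6/\log d}$. Let $\bar\Delta$ be the expected number of ordered intersecting pairs of regular sets, equal pairs included. Summing over $A$ gives $\bar\Delta\le2\mu$.

Janson's inequality (Janson et al., 2000, Theorem 2.14) concerns a finite set whose elements are retained independently. It states that no member of a given family is wholly retained with probability at most $\exp(-\mu^2/(2\bar\Delta))$, where $\mu$ and $\bar\Delta$ are the corresponding expected counts. Apply it conditionally on a pool of $M$ uniform points, each retained with probability $N'/M$, and let $M\to\infty$. By the law of large numbers for bounded U-statistics, the two counts converge to their Poisson values. Hence a regular set exists except with probability $e^{-\mu/4}$. ∎

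Taking $t=r_*$, we obtain, outside an event of negligible probability,
$$V\le v+\theta\lambda.\tag{7}$$

### A.4 Upper and Lower Bounds for Mixed Supports

**Lemma A.3.** The probability that a given point has a mixed support with $F(T)\le V+\theta\lambda$ is at most $N^{-\gamma+o(1)}$.

*Proof.* Write $T=T_0\cup J$, where $T_0$ consists of $r$ points from $S_1$ and $J$ consists of $j\ge1$ points from other subspaces. Put $t=r+j$. There are at most $(Kd)^jN^t/t!$ such sets. Under (7), an offending set has $t\le t_{\max}$ and
$$D(T)\le w_t,\qquad D(T_0)-D(T)\ge(j-\theta)\lambda.\tag{8}$$
We bound the expected number of sets satisfying (8). Let $j_1=\lfloor d/\log^2d\rfloor$.

*Case $j\le j_1$.* By (3), noncentral sizes contribute a negligible amount. So let $t$ be central, which gives $r/d\to\alpha$. Write $P'=P'_{T_0}$. We claim that for fixed index sets, outside an event of negligible probability,
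$$\|P'z\|^2\le\sigma\big(\|P'z\|^2+\|Qz\|^2\big)\ \text{ for all }z\in H_J,\qquad\sigma=\frac{a(1-\alpha)}{1-a\alpha}+o(1).\tag{9}$$

To see this, represent the points of $J$ as directions of Gaussian vectors $g_i$, each with covariance $1/d$ times the projection onto its subspace. For a unit coefficient vector $\beta$, the covariance of $z=\sum\beta_ig_i$ has trace $1$ and norm at most $1/d$, and $\mathbb E\|Pz\|^2\le a_d$. The subspace $H_{T_0}$ is uniform and independent of $z$. By (F3), except with probability $e^{-c(\eta)d}$,
$$\|P'z\|^2\le a(1-\alpha)+\eta,\qquad1-a-\eta\le\|Qz\|^2\le2.$$
An $\eta$-net of coefficient vectors has at most $(3/\eta)^j=e^{o(d)}$ elements. A union bound over the net extends these inequalities to all unit $\beta$ with errors $O(\eta)$. This proves (9). Since $x$ is independent of the other points, Lemma A.1(b) shows that sets violating (9) contribute a negligible amount.

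Now fix points satisfying (9), and use only the randomness of $x$. Put $m=d-r$ and $R=D(T)/D(T_0)$. The ratio $R$ depends only on the direction of $P'x$, so it is independent of $D(T_0)$. The space $H_T\ominus H_{T_0}=(P'+Q)H_J$ has dimension at most $j$, and $P'$ has squared norm at most $\sigma$ on it. Therefore
$$R\ge1-\sigma(1-B)\ge B^\sigma,\qquad B\sim\mathrm{Beta}\Big(\frac{m-j}2,\frac j2\Big).$$
Here $B$ is the squared distance from the direction of $P'x$ to a $j$-dimensional subspace of $S_1\ominus H_{T_0}$ containing $P'H_J$.

Condition (8) implies
$$D(T_0)\le w_t/R,\qquad R\le R_0:=\big(1+(j-\theta)\lambda/w_t\big)^{-1}.$$
Let $q=(m-j-1)/(2\sigma)$. The Beta integral gives $\mathbb EB^{-\sigma q}\le d^{O(j)}$, and
$$q-\frac m2=(1+o(1))\frac{d(1-a)}{2a}>0.$$
By (F1), the probability of (8) is at most
$$G(d,r)\,w_t^{m/2}\,\mathbb E\big[R^{-m/2};R\le R_0\big]\le d^{O(j)}G(d,r)\,w_t^{m/2}R_0^{\,q-m/2}.$$
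The expected number of such sets is therefore at most
$$d^{O(j)}\,\Phi_t(w_t)\,w_t^{j/2}\,R_0^{\,q-m/2}.\tag{10}$$

If $j>\eta_d/h$, the last factor is negligible and $w_t\le1$, so (10) is negligible. If $j\le\eta_d/h$, Lemma A.1 gives
$$w_t^{j/2}=N^{-j(\kappa+o(1))},\qquad R_0^{\,q-m/2}=N^{-j((1+\kappa)^2(1-a)/a+o(1))}.$$
Thus (10) is at most $N^{-j(\gamma-o(1))}$. Since $\gamma>0$, the sum over $j$ and $t$ is at most $N^{-\gamma+o(1)}$.

*Case $j>j_1$.* Put $w=2u_t\ge w_t$ and $s=w^{1/4}$. By (4), $w\le\exp(-L/\log^2d)$, so $d^{O(d)}s^{j_1}$ is negligible. Choose $J'\subset J$ of size $j_1$. Let $E$ be the event that $\|Qz\|\ge s\|z\|$ for all $z\in H_{J'}$.

If $E$ fails, divide a violating combination by its largest coefficient. This shows that some $Qy_i$, $i\in J'$, is within $sd$ of the span of the other vectors $Qy_l$, $l\in J'$. On the subspace containing $y_i$, the squared singular values of $Q$ are at most $1$ and sum to at least $(1-a_d)d$. Hence at least $cd$ singular values exceed $c$. At least $cd/2$ still do after we project away from $j_1-1$ vectors. By (F2),
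$$\Pr[E^c]\le d^{O(d)}s^{cd/2}.$$
As $\Phi_t(w)\le2^d$, sets for which $E$ fails contribute a negligible amount.

On $E$, the restriction of $Q$ to $H_T$ has $j_1$ singular values of size at least $s$. Let $H'\subset H_T$ be spanned by the remaining right singular vectors. If $y\in H_T$ and $\|x-y\|\le\sqrt w$, then $\|Qy\|\le\sqrt w$, so $\operatorname{dist}(y,H')\le s$. Thus $D(T)\le w$ implies
$$\operatorname{dist}(x,PH_T)\le\sqrt w,\qquad\operatorname{dist}(x,PH')\le2s.$$
In a basis of $S_1$ adapted to $PH'\subseteq PH_T$, this bounds $d-t$ coordinates of $x$ by $\sqrt w$ and another $j_1$ coordinates by $2s$. By (F2), the expected number of these sets is at most $d^{O(d)}\Phi_t(w)(2s)^{j_1}$, which is negligible. ∎

The converse must account for the fact that all points share one dictionary.

**Lemma A.4.** Suppose that $\gamma<1$, and fix $0<\varepsilon<(1-\gamma)/2$. With probability at least $1-N^{-c}$, at least $N^{1-\gamma-2\varepsilon}$ points have a mixed support of size at most $d$ and cost at most $V-\lambda/d$.

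*Proof.* Let $S_1,S_2$ attain $a_d$. Split the points of $S_1$ into a test set $\mathcal B$ of size $\lceil N^{1-\varepsilon}\rceil$ and the remainder $\mathcal A$. For a unit vector $x\in S_1$, let $T(x)$ be its best support within $\mathcal A$, with ties broken by indices. Let $e$ be the residual and $\hat e=e/\|e\|$.

Call a unit vector $z$ *typical* for $T$ if
$$\|P'_Tz\|^2\le a(1-\alpha)+\eta,\qquad\|Qz\|^2\le1-a+\eta.$$
Call $x$ *good* if the following three conditions hold:

- The size $t=|T(x)|$ is central, and $(1-\eta)u_t\le\|e\|^2\le w_t$.
- The projection of $\hat e$ onto $S_2$ has squared norm within $\eta$ of $a$.
- A uniform point of $S_2$ is typical for $T(x)$ with probability at least $1-N^{-3}$.

For random $\mathcal A$ and uniform $x$, the probability that $x$ is not good is negligible. For the first condition, this follows from Lemma A.2, (3) and Lemma A.1(c). The joint law of $(\hat e,H_{T(x)})$ is invariant under orthogonal maps of $S_1$, so the other two conditions follow from (F3) and Markov's inequality.

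Choose a deterministic $s=(1+o(1))(1-a\alpha)\lambda/u_*$ such that every good $x$ satisfies
$$s\|e\|^2\ge(1+1/d)(1-a\alpha+2\eta)\lambda.$$
Say that $z$ *captures* $x$ if $x$ is good, $z$ is typical for $T(x)$, and $\langle\hat e,z\rangle^2\ge s$. By (1), adding such a $z$ lowers the cost by at least $\lambda/d$. Lemma A.1(a) gives
$$\frac{ds}{2a}=(1+o(1))\frac{(1-a\alpha)(1+\kappa)^2}aL=(1+\gamma+o(1))L.$$
Hence, by (2), for uniform $z\in S_2$ and uniformly over good $x$,
$$\Pr_z[z\text{ captures }x]=N^{-1-\gamma+o(1)}.\tag{11}$$

We also have, uniformly over $\mathcal A$ and $z$,
$$\Pr_x[z\text{ captures }x]\le N^{-1-\gamma+o(1)}.\tag{12}$$
To prove (12), take a union bound over all $T\subset\mathcal A$ of central size for which $z$ is typical. For fixed $T$, the residual direction is uniform in dimension $(1-\alpha+o(1))d$ and independent of $D(T)$. By (2) and typicality, its squared inner product with $z$ reaches $s$ with probability at most $N^{-1-\gamma+o(1)}$. The probabilities of $D(T)\le w_{|T|}$ sum to at most $N^{o(1)}$ by (3) and Lemma A.1(b).

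Let $\psi$ be the uniform measure of the set of $x$ captured by at least one data point of $S_2$. Outside a negligible set of $\mathcal A$, at least half of all $x$ are good. Then (11) and $\gamma>0$ give
$$\mathbb E[\psi\mid\mathcal A]\ge N^{-\gamma-o(1)}.$$
By (12), replacing one point of $S_2$ changes $\psi$ by at most $N^{-1-\gamma+o(1)}$. The Efron–Stein inequality yields $\operatorname{Var}(\psi\mid\mathcal A)\le N^{-1-2\gamma+o(1)}$. Given $\mathcal A$ and the points of $S_2$, the number of captured test points is binomial with parameters $|\mathcal B|$ and $\psi$. Two applications of Chebyshev's inequality show that this number is at least $N^{1-\varepsilon-\gamma-o(1)}$ with probability $1-N^{-c}$.

It remains to restore the full dictionary. Call a test point *spoiled* if none of its best pure supports among all the other points lies within $\mathcal A$. A best pure support has at most $d$ elements. By exchangeability, a test point is spoiled with probability at most $d|\mathcal B|/(N-1)$. This event depends only on the points of $S_1$. By (11), the expected number of test points that are both spoiled and captured is therefore at most $N^{1-2\varepsilon-\gamma+o(1)}$.

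By Markov's inequality, at least half of the captured points are unspoiled with probability $1-N^{-c}$. Each of them has $F(T(x))=V$, which proves the lemma. ∎

### A.5 Proofs of Theorem 3.2 and Theorem 4.1(1)

Since $\limsup\lambda/h<2$, Lemma A.2 with $t=1$ gives $V\le1-ch<F(\emptyset)-\theta\lambda$ outside an event of negligible probability. By Lemma A.3, the expected number of incorrect points is at most $N^{1-\gamma+o(1)}$. Together with Lemma A.4, this proves Theorem 3.2(2).

Let $\gamma>1$. Then w.h.p. every point satisfies (7), and all its mixed or empty supports cost more than $V+\theta\lambda$. Suppose that for some $\zeta$ with $\zeta v=o(\theta\lambda)$,
$$\|(X-Y)\beta\|\le\zeta\|Y\beta\|\quad\text{whenever }\|\beta\|_0\le t_{\max}+1.\tag{13}$$
Then noise changes the cost of each support of size at most $t_{\max}$ by a factor between $(1-\zeta)^2$ and $(1+\zeta)^2$. Larger supports cost more than $v+2\theta\lambda$ in any case. The margin $\theta\lambda$ therefore preserves SDP, and it remains to verify (13).

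*Theorem 3.2(1).* Put $t=t_{\max}$. By (3), the probability that some clean point is within squared distance $u_t/d$ of the span of $t$ others is at most $K^{t+1}Nd^{-(d-t)/2}=o(1)$. Otherwise, every $\beta$ in (13) satisfies
$$\|Y\beta\|\ge\sqrt{u_t/d}\,\|\beta\|_\infty,\qquad\|(X-Y)\beta\|\le\delta d\|\beta\|_\infty.$$
Since $u_t\ge\lambda$ and $\delta=\sqrt\lambda/d^3$, we can take $\zeta=d^{-3/2}$. Then $\zeta v\le2\lambda/\sqrt d=o(\theta\lambda)$.

*Theorem 4.1(1).* Here $\kappa=0$, $\gamma>1$ and $t_{\max}=O(1/h)$. Write $y_j=g_j/\|g_j\|$ as in Lemma A.3. W.h.p. all $\|g_j\|\le2$. For a unit vector $\beta$, the covariance of $z=\sum\beta_jg_j$ has eigenvalues $\mu_i\le1/d$ that sum to $1$. By concavity of the logarithm,
$$\mathbb Ee^{-d\|z\|^2/(2s^2)}=\prod_i(1+d\mu_i/s^2)^{-1/2}\le(1+s^{-2})^{-d/2}.$$
Hence $\Pr[\|z\|\le s]\le(2s)^d$.

There are $e^{O(d)}$ supports of size $t_{\max}+1$. The unit coefficient vectors on each have an $s/(4\sqrt d)$-net of size $e^{o(d)}$. For a small constant $s$, a union bound gives $\|Y\beta\|\ge(s/4)\|\beta\|$ for every $\beta$ in (13), w.h.p. We can thus take $\zeta=O(\delta/\sqrt h)=o(h)$. Since $v\le1$, it suffices to let $\theta$ tend to zero so slowly that $\zeta=o(\theta h)$. ∎

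### A.6 Proof of Theorem 3.4

Part 2 follows from Theorem 3.2(1) when $\kappa>0$, and from Theorem 4.1(1) when $\kappa=0$.

For part 1, note that $\kappa<1$. By (F3), a given point of $S_2$ has squared distance at least $(1-a)/2$ from $S_1$ w.h.p. Theorem 3.1 then covers all $\lambda<\lambda_0:=(1-a)\delta^2/4$. For $\lambda>1$, the empty support is the only optimum.

For $\lambda\in[\lambda_0,1]$, let $E_\lambda$ be the following event on the clean data: for some point, a support of size at most $d$ costs at least $\lambda/d$ less than every nonempty pure support. We claim that for large $d$,
$$\sup_{\lambda\in[\lambda_0,1]}\Pr[E_\lambda^c]\le d^{-5}.$$
Otherwise, choose violating weights. Pass to a subsequence on which $\log(1/\lambda)/(2L)\to\kappa'\in[0,\kappa]$ and $\lambda/h$ converges in $[0,\infty]$.

If the latter limit is at most $2$, then Lemma A.4 applies, because $a>a_*(\kappa)\ge a_*(\kappa')$. It gives $\Pr[E_\lambda^c]\le N^{-c}$, a contradiction.

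If the limit exceeds $2$, put $\lambda'=(1-1/d)\lambda\ge(2+c)h$. By (3), the empty support witnesses $E_\lambda$ for a given point, except with probability
$$\sum_{1\le t\le1/\lambda'}\Phi_t(1-\lambda't)\le\sum_{1\le t\le1/\lambda'}e^{b_t-\lambda't(d-t)/2}\le\sum_{t\ge1}N^{-ct/3}.\tag{14}$$
This is again a contradiction, and the claim follows.

A geometric grid of $[\lambda_0,1]$ with ratio $1+d^{-3}$ has $O(d^3L)$ points, so w.h.p. $E_\lambda$ holds at all of them. Raising the weight from one grid point to at most the next increases the cost of the witness by at most $\lambda/d^2$, and it decreases no cost. SDP therefore fails throughout the interval. ∎

### A.7 Proof of Theorem 4.1(2)

Weights $\lambda\ge(2+c_0)h$ are covered by (14). Weights $\lambda\le h^3$ are covered by Theorem 3.1 when $C$ is large. We may therefore assume that $h^3\le\lambda\le(2-c_0)h$. Lemma A.1 and (4) give
$$u_*=(1+o(1))\frac\lambda{2h}\le1-\frac{c_0}3,\qquad t_{\max}=O\Big(\frac{\log d}h\Big).$$
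We will build a nearly optimal support for a target close to $x$. We then rotate this support so that it serves $x$ equally well but leaves a residual correlated with a point of $S_2$.

*Step 1: a nearby target.* Let $S_1,S_2$ attain $a_d$, and fix data points $x\in S_1$ and $z\in S_2$. Let $\nu$ be the direction of the component of $Pz$ orthogonal to $x$. W.h.p. $\langle x,z\rangle=o(\sqrt h)$ and $\langle\nu,z\rangle=\sqrt a+o(1)$. Put
$$\sigma^2=\frac{27\lambda}{ac_0^2},\qquad\chi=\sqrt{1-\sigma^2},\qquad\tilde x=\chi x-\sigma\nu,\qquad f=\sigma x+\chi\nu.$$
Then $\tilde x$ and $f$ are orthonormal, $x=\chi\tilde x+\sigma f$, and $\sigma^2=\Theta(hu_*)$.

Run the greedy procedure of Lemma A.2 for $r_*$ steps, with target $\tilde x$, on the other points of $S_1$. Let $T$ be its output. Write
$$\tilde D(A)=\operatorname{dist}^2(\tilde x,H_A),\qquad\tilde u=\tilde D(T),\qquad W=H_T+\mathbb R\tilde x.$$
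Let $\omega$ be the norm of the projection of $f$ onto $W$. The following hold w.h.p.:

- By (3), $\tilde D(A)\ge(1-\theta h)u_{|A|}$ for all $A\subseteq T$. With Lemma A.2, this gives $\tilde u=(1+o(h))u_*$.
- By (2) and a union bound over the dictionary, $|\langle y_j,\tilde x\rangle|\le2\sqrt h$ for all $j\in T$.
- We have $\omega=o(\sqrt h)$. Indeed, given $x$ and $z$, the law of $W$ is invariant under orthogonal maps of $S_1$ fixing $\tilde x$. Hence $\mathbb E\omega^2=r_*/(d-1)=o(h)$.

*Step 2: the perturbation.* Write $\tilde x=p+\tilde e$ with $p\in H_T$ and $\tilde e\perp H_T$. The vector
$$x'=p+\sqrt{1-\sigma^2/\tilde u}\;\tilde e$$
has norm $\chi$. Let $\mathcal R$ be the rotation of the plane $\operatorname{span}(p,\tilde e)$ that sends $x'$ to $\chi\tilde x$, extended by the identity on the complement. Then $\|\mathcal R-I\|\le3\sigma^2/\sqrt{\tilde u}$.

Replace $y_j$ by $\mathcal Ry_j$ for $j\in T$, and leave all other points unchanged. For $j\in T$, the component of $y_j$ in the rotated plane has norm $|\langle y_j,\tilde x\rangle|/\|p\|=O(\sqrt h)$. Each point therefore moves by
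$$O\big(\sqrt h\,\sigma^2/\sqrt{\tilde u}\big)=O(h\sqrt\lambda)=O(h^{3/2}).$$
From now on, $D$ and $F$ refer to the point $x$ in the perturbed data.

We have $\mathcal R^{-1}x=x'+\sigma\mathcal R^{-1}f$. For $A\subseteq T$, we also have $\operatorname{dist}^2(x',H_A)=\tilde D(A)-\sigma^2$. The component of $\mathcal R^{-1}f$ in $W$ has norm $\omega$. It follows that
$$D(A)=\tilde D(A)+O\Big(\sigma\omega\sqrt{\tilde D(A)}\Big)=(1+o(h))\tilde D(A).\tag{15}$$
In particular, $F(T)=v+o(\lambda)$.

*Step 3: no pure support does much better.* Consider a pure support $A\cup E$ with $A\subseteq T$ and $E\cap T=\emptyset$. Write $k=|A|$ and $l=|E|$, and suppose that $t=k+l\le t_{\max}$. Condition on $x$, $z$ and the greedy selections. The unselected points are independent with density at most $2$.

Apply (F1) in $S_1\ominus\mathcal RH_A$, and sum over the $2^{r_*}$ choices of $A$ and the at most $N^l$ choices of $E$ for each $l$. The probability that some such support has $D(A\cup E)<(1-\theta h)e^{-2lh}D(A)$ is at most
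$$\exp\big(O(t_{\max}\log d+t_{\max}^2h)-\theta L/3\big)=o(1).$$
By (6), (15) and Step 1, all these supports therefore have $D(A\cup E)\ge(1-o(h))u_t$.

If $|t-r_*|\le1/h$, then $u_t=O(u_*)$, so their cost is at least $v-o(\lambda)$. For other $t\le t_{\max}$, Lemma A.1(c) shows that their cost is at least $v$. Larger supports also cost more than $v$.

*Step 4: adding $z$ is profitable.* By the formulas in Step 2, the residual of $x$ on the perturbed support $T$ is $e=\tilde e+\sigma f$, up to a vector of norm $o(\sigma)$. We have $Pz\in\operatorname{span}(\tilde x,f)$ and
$$\langle f,z\rangle=\sqrt a+o(1),\qquad\langle\tilde x,z\rangle=-\sigma\sqrt a+o(\sqrt h).$$
Moreover, $\langle\tilde e,\tilde x\rangle=\tilde u$ and $|\langle\tilde e,f\rangle|\le\omega\sqrt{\tilde u}=o(\sigma)$. Consequently
$$\langle e,z\rangle=\sigma\sqrt a\,(1-\tilde u)+o(\sigma),$$
so $\langle e,z\rangle^2\ge(3-o(1))\lambda$. By (1), adding $z$ to $T$ gives a mixed support of cost at most $v-(2-o(1))\lambda$. By Step 3, it beats every pure support. ∎

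### A.8 Proof of Proposition 4.2

Put $\mu=\sqrt h$. Restrict the $\ell^1$ problem for point $i$ to pure supports. Let $e$ and $e'$ be its residuals on the clean and noisy data. Fix a small $\varepsilon>0$.

By (2), a fixed unit vector of $S_k$ has squared inner product at least $(2-\varepsilon/2)h$ with at least two data points of $S_k$, except with probability $\exp(-N^{\varepsilon/5})$. A $1/d$-net extends this to all unit vectors, with $2-\varepsilon$ in place of $2-\varepsilon/2$. Optimality requires $|\langle e,y_j\rangle|\le\mu$ for every other point of the same subspace. Hence $\|e\|^2\le1/(2-\varepsilon)$.

The direction of $e$ is uniform in its subspace and independent of the points of the other subspaces. By (2), (F3) and a union bound over $(KN)^2$ pairs, w.h.p. every point $y_j$ of another subspace satisfies
$$\langle e,y_j\rangle^2\le\frac{(a+\varepsilon)(4+\varepsilon)}{2-\varepsilon}\,h\le(1-c)\mu^2.$$

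Let $\beta$ be the clean restricted solution. Comparison with the zero code gives $\|\beta\|_1\le1/(2\mu)$ and $\|e\|,\|e'\|\le1$. The optimality conditions give
$$\langle Y\beta,e\rangle=\mu\|\beta\|_1,\qquad\langle Y\beta,e'\rangle\le(\mu+\delta)\|\beta\|_1.$$
Thus $\langle y_i-e,e'-e\rangle\le\delta/(2\mu)$, and by symmetry $\langle x_i-e',e-e'\rangle\le\delta/(2\mu)$. Adding the two inequalities yields
$$\|e'-e\|^2\le\delta/\mu+2\delta=o(h).$$

It follows that $\|e'\|<1$, and that $|\langle e',x_j\rangle|<\mu$ for every point from another subspace. The noisy restricted solution therefore solves the full problem. All solutions of the full problem share its residual, so all of them are nonzero and have pure support. ∎
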